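\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\pf}{\textbf{Proof: }}
\newcommand{\qe}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bec}{\preceq_{BEC}}
\allowdisplaybreaks

\begin{document}
\title{An Asymptotically Complete Transfer of Partial Orders\\ of Polar Codes from BEC to BMSC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao et al.\ gave a rule that turns partial orders (POs) of polarization paths on the binary erasure channel (BEC) into POs of Bhattacharyya parameters valid on every binary memoryless symmetric channel (BMSC). We extend the rule so that it can start from one short valid PO, called a seed, and we prove an approximate converse. For each $m$ there is a finite computable list of seeds of length at most $m$ such that, at every path length $n\ge m$, the valid POs missed by the rule form at most a fraction $4\cdot2^{-cm}$ of all pairs of paths. Here $c>0$ is a very small absolute constant. For $n\ge2m$, a variant has the same property for the bit-error probability and the capacity, with an additional term $5/\sqrt n$. We also give an explicit one-variable test. As $n\to\infty$ it orders more than $42.6\%$ of the pairs, while the earlier criterion by itself orders at most one third. Finally, the $N=2^n$ paths split into at most $4N^{1-c}$ chains of the Bhattacharyya order.
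\end{abstract}

\section{Introduction}
A polar code \cite{arikan} of length $N=2^n$ is built from $N$ synthesized channels, one for each binary string of length $n$. Such a string is called a polarization path. Constructing the code means finding the most reliable paths, and their ranking depends in general on the initial channel. A comparison that holds for every BMSC can be made once and reused in every design.

The classical comparisons come from channel degradation \cite{mori,schurch,bardet}; see \cite{wu} for generalizations. Mondelli, Hassani and Urbanke \cite{mondelli} showed that the classical order needs $\Theta(N/\log^{3/2}N)$ chains to cover all paths. They also showed that this number governs how many channels must be evaluated. Many more POs are known on the BEC, where a comparison is a polynomial inequality in one variable \cite{wu,lin,chin,dragoi}.

The closest earlier work is that of Yao et al.\ \cite{yao}. They introduced the orders $\preceq_Z$ and $\preceq_P$, which compare the Bhattacharyya parameter and the bit-error probability over all BMSCs. Their main theorem is the transfer rule
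\[
\gamma\bec\alpha\ \Longrightarrow\ \gamma1\preceq_Z1\alpha .
\]
It was later carried over to rate-matched codes \cite{liu}. The rule is a sufficient condition, and it leaves open how much of $\preceq_Z$ can be reached from the BEC.

We show that this rule misses a positive proportion of $\preceq_Z$, and we extend it so that the missed proportion is arbitrarily small, uniformly in the code length. The extended rule takes one short PO for BMSC and two POs for BEC. With the empty seed it is the rule of \cite{yao}, and its validity follows quickly from the bounds proved there. Our main result is the converse, Theorem \ref{complete}: seeds of length at most $m$ suffice outside a set of pairs whose density is exponentially small in $m$. Since the constants are poor, we also give explicit tests that produce new POs at short lengths. Table \ref{tab} collects the rules.

\begin{table}[htbp]
\caption{Transfer rules. $B_t$ is the BSC with Bhattacharyya parameter $\sqrt t$.}
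\label{tab}
\centering
\begin{tabular}{|c|l|l|l|}
\hline
&\textbf{Conditions}&\textbf{POs}&\textbf{Results}\\ \hline
1&$\sigma\mu\preceq_Z\tau\nu$,\ \ $1\gamma\bec\mu1\eta$,\ \ $1\nu\eta\bec\alpha1$&$\sigma\gamma\preceq_Z\tau\alpha$&Theorems \ref{seed}, \ref{complete}\\ \hline
2&$\sigma\mu\preceq_Z\tau\nu$,\ \ $1\gamma\bec\mu1\eta$,\ \ $1\nu\eta\bec\alpha0$&$\sigma\gamma\preceq_{Z,P,I}\tau\alpha$&Theorems \ref{seed}, \ref{completeP}\\ \hline
3&$Z_\alpha(Z(B_t^\tau))\le Z_\gamma(t)$ for all $t\in[0,1]$&$\gamma\preceq_{Z,I}\tau\alpha$&Theorems \ref{test}, \ref{density}\\ \hline
4&$\gamma\bec0^q\alpha$&$\gamma\preceq_{Z,I}0^q1\alpha$&Corollary \ref{short}\\ \hline
5&$\gamma\bec0^q\alpha0$&$\gamma\preceq_P0^q1\alpha$&Corollary \ref{short}\\ \hline
\end{tabular}
\end{table}

Section \ref{s2} recalls the known results that we use. Section \ref{s3} states the new rules and their completeness, and ends with examples. Section \ref{s4} compares the proportions of pairs ordered by the old and new criteria, and Section \ref{s5} concludes. The longer proofs are in the Appendix.

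\subsection*{Notations and definitions}
Paths are written with Greek letters and may be empty. A path $\alpha$ has length $|\alpha|$, contains $n_b(\alpha)$ symbols $b$, and has complement $\bar\alpha$. Its prefix of length $i$ is $\alpha[i]$. The channel $W^\alpha$ is obtained from $W$ by reading $\alpha$ from the left, with $0$ for the worse transform and $1$ for the better one. Put
\[
Z_0(x)=1-(1-x)^2,\qquad Z_1(x)=x^2,\qquad Z_{\alpha_1\cdots\alpha_n}=Z_{\alpha_n}\circ\cdots\circ Z_{\alpha_1}.
\]
The density of a set $\mathcal A$ of ordered pairs of paths of length $n$ is $d(\mathcal A)=|\mathcal A|/4^n$. Logarithms are to base $2$, except for $\ln$.

\section{Known Partial Orders for BMSC and BEC}\label{s2}
\subsection{Channel Parameters and Degradation}
We use the standard description of a BMSC \cite{mct}. It is a mixture of binary symmetric channels (BSCs) with crossover probability $(1-D)/2$, where the random variable $D\in[0,1]$ is known to the receiver. Define
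\[
T=2P_e=\E(1-D),\quad M=\E(1-D^2),\quad H=1-I=\E\,h_2\big(\tfrac{1-D}2\big),\quad Z=\E\sqrt{1-D^2},
\]
where $h_2$ is the binary entropy. Comparing the integrands and using Jensen's inequality gives
\begin{equation}\label{par}
T\le M\le H\le Z,\qquad Z^2\le M\le Z_0(T).
\end{equation}
We call $W$ \emph{nondegenerate} if $0<Z(W)<1$. Its synthesized channels are then nondegenerate too. For a degenerate channel all paths give the same parameters, so it can be ignored in comparisons.

Let $U,V$ be independent channels. Their check combination $U\boxplus V$ has $D=D_UD_V$. Their variable combination $U\circledast V$ has $D=|D_U\pm D_V|/(1\pm D_UD_V)$ with conditional probability $(1\pm D_UD_V)/2$. Both operations are commutative and associative, and $W^0=W\boxplus W$, $W^1=W\circledast W$. In particular $T(W^0)=Z_0(T(W))$ and $M(W^0)=Z_0(M(W))$. With $u=Z(U)$ and $v=Z(V)$,
\begin{equation}\label{step}
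Z(U\circledast V)=uv,\qquad \sqrt{u^2+v^2-u^2v^2}\le Z(U\boxplus V)\le u+v-uv .
\end{equation}
Both inequalities hold because the square root is the exact value for two BSCs and is convex in each variable.

\begin{proposition}[\cite{mori,schurch,bardet}]\label{classical}
Both transforms preserve degradation, and degradation cannot decrease $T$, $H$ or $Z$. Each of the following moves upgrades $W^\alpha$ for every BMSC $W$: deleting a $0$, inserting a $1$, and replacing an adjacent $01$ by $10$.
\end{proposition}

\subsection{Partial Orders in BEC and Their Transfer}
\begin{definition}
Write $\gamma\bec\alpha$ if $Z_\alpha\le Z_\gamma$ on $[0,1]$. Write $\gamma\preceq_Z\alpha$ if $Z(W^\alpha)\le Z(W^\gamma)$ for every BMSC $W$. Define $\preceq_P$ and $\preceq_I$ in the same way, with $T$ and $H$ in place of $Z$. Let $\mathcal Z_n,\mathcal P_n,\mathcal I_n$ be the sets of pairs $(\gamma,\alpha)$ of length $n$ in these three orders.
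\end{definition}

Each of the three orders implies $\bec$. Every $Z_\alpha$ is an increasing bijection of $[0,1]$. Hence POs for BEC can be concatenated, and a common prefix can be cancelled. By induction on $|\alpha|$,
\begin{equation}\label{weight}
x^{2^{n_1(\alpha)}}\le Z_\alpha(x)\le2^{2^{|\alpha|}-1}x^{2^{n_1(\alpha)}},
\end{equation}
so $\gamma\bec\alpha$ forces $n_1(\gamma)\le n_1(\alpha)$.

Iterating \eqref{step} gives the bounds of \cite[Proposition 3.3]{yao}, which we write as
\begin{equation}\label{sandwich}
Z_{1\alpha}(Z(W))\le Z(W^\alpha)^2\le Z_{\alpha1}(Z(W)).
\end{equation}

\begin{proposition}[{\cite[Theorems 3.3--3.5 and Proposition 3.4]{yao}}]\label{old}
\begin{enumerate}
\item If $1\gamma\bec\alpha1$, then $\gamma\preceq_Z\alpha$. In particular, $\gamma\bec\alpha$ implies $\gamma1\preceq_Z1\alpha$.
\item If $\gamma\bec\alpha$, then $\gamma0\preceq_P1\alpha$.
\item If $\gamma\bec0^q0\alpha$, then $\gamma\preceq_P0^q1\alpha$.
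\end{enumerate}
\end{proposition}
Let $\mathcal Y_n$ be the set of pairs $(\gamma,\alpha)$ of length $n$ that satisfy the criterion $1\gamma\bec\alpha1$.

\section{New Partial Orders for BMSC}\label{s3}
\subsection{POs from a Seed and the BEC}
\begin{theorem}\label{seed}
Let $\sigma\mu\preceq_Z\tau\nu$; we call this PO the seed. Let $b\in\{0,1\}$, and suppose that some path $\eta$ satisfies
\begin{equation}\label{rule}
1\gamma\bec\mu1\eta\qquad\text{and}\qquad1\nu\eta\bec\alpha b .
\end{equation}
If $b=1$, then $\sigma\gamma\preceq_Z\tau\alpha$. If $b=0$, then $Z(W^{\tau\alpha})\le T(W^{\sigma\gamma})$ for every BMSC $W$, so $\sigma\gamma$ precedes $\tau\alpha$ in each of $\preceq_Z$, $\preceq_P$ and $\preceq_I$.
\end{theorem}
\pf Put $x=Z(W^\sigma)$ and $y=Z(W^\tau)$. By \eqref{sandwich}, \eqref{rule} and the seed,
\begin{align*}
Z(W^{\sigma\gamma})^2&\ge Z_{1\gamma}(x)\ge Z_\eta(Z_{\mu1}(x))\ge Z_\eta\big(Z(W^{\sigma\mu})^2\big)\\
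&\ge Z_\eta\big(Z(W^{\tau\nu})^2\big)\ge Z_{1\nu\eta}(y)\ge Z_{\alpha b}(y)\ge Z_b\big(Z(W^{\tau\alpha})\big).
\end{align*}
This is the claim for $b=1$. For $b=0$, use $Z^2\le Z_0(T)$ on the left, and then $T\le H\le Z$. \qe

The empty seed gives items 1 and 2 of Proposition \ref{old}. We next specify which seeds to use. For $0<x<1$ and nondegenerate $W$, put
\[
R(x)=\log\frac{1-x}{x},\qquad R(W)=R(Z(W)).
\]
Thus a larger value of $R$ means a better channel.

\begin{definition}
The list $\mathcal S_m$ consists of the empty pair and all pairs $(\pi,\rho)$ of a common length $r\le m$ such that $R(V^\rho)\ge R(V^\pi)+1$ for every nondegenerate mixture $V$ of at most $1000\cdot4^r\cdot16^{2^r}$ BSCs.

For $b\in\{0,1\}$, the set $\mathcal D^b_{n,m}$ consists of the pairs of length $n$ that can be written as $(\sigma\gamma,\tau\alpha)$, where $|\sigma|=|\tau|$ and \eqref{rule} holds for some $\mu,\nu,\eta$ with $(\sigma\mu,\tau\nu)\in\mathcal S_m$.
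\end{definition}

\begin{proposition}\label{list}
The list $\mathcal S_m$ is computable from $m$, and every $(\pi,\rho)\in\mathcal S_m$ satisfies $\pi\preceq_Z\rho$.
\end{proposition}
\pf See Appendix \ref{aList}. \qe

Our main result says that one application of Theorem \ref{seed}, with a seed from this list, reaches nearly all of $\preceq_Z$ at every greater length.

\begin{theorem}\label{complete}
There is an absolute constant $c>0$ such that, for all $n\ge m\ge0$,
\[
\mathcal Y_n\subseteq\mathcal D^1_{n,m}\subseteq\mathcal Z_n
\qquad\text{and}\qquad
d(\mathcal Z_n\setminus\mathcal D^1_{n,m})\le4\cdot2^{-cm}.
\]
\end{theorem}
\pf See Appendices \ref{aR} and \ref{aMain}. \qe

The proof groups pairs that differ by exchanging the blocks $0^{12}1^{12}$ and $1^{12}0^{12}$ at suitable places. If two pairs in one group are valid POs, then one of them holds with enough slack to be derived from a short seed. Each group therefore contains at most one missed PO, and there are few groups. Corollary \ref{sharp} will show that the decay in $m$ cannot be faster than exponential. Our value of $c$ is about $2\cdot10^{-34}$ and has not been optimized.

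Grouping single paths in the same way gives the following.

\begin{corollary}\label{chains}
The $N=2^n$ paths of length $n$ can be partitioned into at most $4N^{1-c}$ chains of $\preceq_Z$. Hence, for any BMSC and any threshold, $4(n+1)N^{1-c}$ evaluations of $Z$ determine which synthesized channels have Bhattacharyya parameter below the threshold.
\end{corollary}
\pf See Appendix \ref{aMain}. \qe

The saving is a power of $N$, whereas the classical order saves a power of $\log N$ \cite{mondelli}. The seeds in $\mathcal S_m$ also serve for the other two parameters.

\begin{theorem}\label{completeP}
For all $m\ge0$ and $n\ge\max(1,2m)$, we have $\mathcal D^0_{n,m}\subseteq\mathcal Z_n\cap\mathcal P_n\cap\mathcal I_n$ and
\[
d\big((\mathcal Z_n\cup\mathcal P_n\cup\mathcal I_n)\setminus\mathcal D^0_{n,m}\big)\le4\cdot2^{-cm}+\frac5{\sqrt n}.
\]
In particular, $\preceq_Z$, $\preceq_P$ and $\preceq_I$ agree outside a set of pairs of density $O(n^{-1/2})$.
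\end{theorem}
\pf See Appendix \ref{aP}. \qe

\subsection{POs from the BSC and the BEC}
We now give tests in one real variable. They can be used directly, or to supply seeds for Theorem \ref{seed}. Let $B_t$ be the BSC with $M(B_t)=t$, that is, with $Z(B_t)=\sqrt t$.

\begin{proposition}\label{extreme}
If $W$ is a BMSC and $t=M(W)$, then $Z(W^\tau)\le Z(B_t^\tau)$ and $M(W^\gamma)\ge Z_\gamma(t)$ for all paths $\tau,\gamma$.
\end{proposition}
This proposition combines known ideas. At fixed $\chi^2$-information the BSC and the BEC are extremal for the less noisy order \cite{roozbehani}, and polarization preserves that order \cite{sasoglu,sutter}. Appendix \ref{aBSC} gives a direct proof.

\begin{theorem}\label{test}
\begin{enumerate}
\item If $Z_\alpha(Z(B_t^\tau))\le Z_\gamma(t)$ for all $t\in[0,1]$, then $\gamma\preceq_Z\tau\alpha$ and $\gamma\preceq_I\tau\alpha$.
\item If $Z_{\alpha0}(Z(B_t^\tau))\le Z_\gamma(t)$ for all $t\in[0,1]$, then $\gamma\preceq_P\tau\alpha$.
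\end{enumerate}
\end{theorem}
\pf Take $t=M(W)$. By \eqref{sandwich} and Proposition \ref{extreme}, the first hypothesis gives $Z(W^{\tau\alpha})\le M(W^\gamma)$, and the second gives $Z_0(Z(W^{\tau\alpha}))\le M(W^\gamma)$. Now apply \eqref{par}. \qe

Since $Z(B_t^{0^q1})=Z_{0^q}(t)$, the choice $\tau=0^q1$ involves the BEC alone.

\begin{corollary}\label{short}
Let $q\ge0$. If $\gamma\bec0^q\alpha$, then $\gamma\preceq_Z0^q1\alpha$ and $\gamma\preceq_I0^q1\alpha$. If $\gamma\bec0^q\alpha0$, then $\gamma\preceq_P0^q1\alpha$.
\end{corollary}
The last rule contains item 2 of Proposition \ref{old}, by taking $q=0$. It also contains item 3, because $0^q0\alpha\bec0^q\alpha0$.

\subsection{Examples}
Call $(\gamma,\alpha)$ \emph{reversed} if $\gamma$ starts with $1$ and $\alpha$ starts with $0$.

\begin{remark}\label{closure}
Start from Proposition \ref{classical} and item 1 of Proposition \ref{old}. Allow transitivity, adding a common prefix, and appending $1$ to both paths. These operations generate the rules for $\preceq_Z$ in \cite[Theorem 3.6]{yao}, when the degradations used there come from Proposition \ref{classical}. Every reversed pair obtained in this way still satisfies $1\gamma\bec\alpha1$.

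Indeed, a classical move or a common prefix never produces a reversed pair, and appending $1$ preserves the criterion. If $\gamma\preceq_Z\pi\preceq_Z\alpha$ and $(\gamma,\alpha)$ is reversed, then one of the two steps is reversed. That step satisfies the criterion by induction, and the other step is a PO for BEC.
\end{remark}

The POs $100\bec01$, $1100\bec0111$ and $0110\bec1001$ used below are listed in \cite{chin}.
\begin{enumerate}
\item Corollary \ref{short} gives $100000\preceq_Z011000$, since $100000\bec01000$. This PO is out of reach of the operations in Remark \ref{closure}, because
\[
Z_{1100000}(\tfrac12)=1-(\tfrac{15}{16})^{32}<0.88<0.90<\big(1-(\tfrac{175}{256})^8\big)^2=Z_{0110001}(\tfrac12).
\]
\item Using the last PO as a seed, with $\mu$ and $\nu$ empty, we get $100000\,\gamma1\preceq_Z011000\,1\alpha$ whenever $\gamma\bec\alpha$.
\item Corollary \ref{short} gives $11000\preceq_P01111$, since $11000\bec01110$. Item 2 of Proposition \ref{old} does not apply, as the better path starts with $0$. Item 3 would need $11000\bec00111$, which fails at $x=1/2$.
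\item A PO for BEC need not hold unchanged for BMSC. Let $W$ be a BSC with $z=Z(W)\to0$. Then $Z(W^{0110})\le2Z(W^0)^4\le8z^4$. The channel $W^1$ erases with probability $z^2/2$, and otherwise is a BSC with Bhattacharyya parameter $z^2/(2-z^2)$. Hence $Z(W^{100})\sim3z^2$ and $Z(W^{1001})\sim9z^4$. So $0110\not\preceq_Z1001$.
\end{enumerate}

\section{Proportions of Comparable Pairs}\label{s4}
The count in \cite{yao} was made by computer for $n=10$. Here we bound the proportions as $n\to\infty$. Let $\mathcal B_n\subseteq\mathcal Z_n$ be the set of pairs $(\gamma,\tau\alpha)$ of length $n$ that pass the first test of Theorem \ref{test} for some prefix $\tau$. Let $\mathcal R_n$ be the set of reversed pairs. For $\mathcal A\subseteq\mathcal Z_n$, the proportion of the $\binom N2$ unordered pairs that $\mathcal A$ compares is $2d(\mathcal A)+o(1)$. This is because two paths related in both directions have equally many ones.

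\begin{theorem}\label{density}
As $n\to\infty$,
\[
\limsup2d(\mathcal Y_n)\le\frac13,\qquad
\liminf2d(\mathcal B_n)\ge\frac23-\frac1{6\ln2}>0.426,\qquad
\limsup2d(\mathcal Z_n)\le\frac12 .
\]
Moreover,
$\liminf2d\big((\mathcal B_n\setminus\mathcal Y_n)\cap\mathcal R_n\big)\ge\frac14\big(\frac1{12\ln2}-\frac1{15}\big)>0.013$.
\end{theorem}
\pf See Appendix \ref{aDens}. \qe

By the last bound, a positive proportion of all pairs remains new even after the operations of Remark \ref{closure} are allowed. The theorem also gives a lower bound to go with Theorem \ref{complete}.

\begin{corollary}\label{sharp}
For every fixed $m$, $\liminf_{n\to\infty}d(\mathcal Z_n\setminus\mathcal D^1_{n,m})\ge0.04\cdot2^{-m}$.
\end{corollary}
\pf Let $|\pi|=m$ and $(\gamma,\alpha)\in\mathcal Z_{n-m}\setminus\mathcal Y_{n-m}$. Then $(\pi\gamma,\pi\alpha)\in\mathcal Z_n$. Suppose this pair lies in $\mathcal D^1_{n,m}$. Its seed has $\sigma=\tau$ with $\pi=\sigma\pi'$, so $\mu\bec\nu$. Therefore
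\[
\pi'1\gamma\bec1\pi'\gamma\bec\mu1\eta\bec\nu1\eta\bec1\nu\eta\bec\pi'\alpha1 .
\]
Cancelling $\pi'$ gives $(\gamma,\alpha)\in\mathcal Y_{n-m}$, a contradiction. These missed pairs have density $2^{-m}d(\mathcal Z_{n-m}\setminus\mathcal Y_{n-m})$, and Theorem \ref{density} applies. \qe

\section{Conclusion}\label{s5}
For every $\varepsilon>0$, one finite list of seeds and the POs for BEC yield all of $\preceq_Z$ at all large lengths, apart from a set of pairs of density $\varepsilon$. The same is true of $\preceq_P$ and $\preceq_I$. The explicit test of Theorem \ref{test} already orders asymptotically more than $0.426$ of the pairs, against at most $1/3$ for the earlier criterion and at most $1/2$ for any valid one.

These results do not decide every individual pair, and our procedure for listing seeds is far from practical. It remains to find the best exponents in Theorem \ref{complete} and Corollary \ref{chains}, and small lists of seeds that work well at practical code lengths.

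\appendices
\section{Estimates for the Reliability $R$}\label{aR}
Far from the origin, a transform either roughly doubles $R$ or changes it little. This behaviour underlies the analysis of the rate of polarization \cite{telatar}. We need a version that is uniform in the channel. Put $w(\alpha)=\min(n_0(\alpha),n_1(\alpha))$ and
\[
e(\alpha)=2\sum_{i=1}^{|\alpha|}2^{-w(\alpha[i])},\qquad
g_\alpha(s)=\begin{cases}2^{n_1(\alpha)}s,&s\ge0,\\2^{n_0(\alpha)}s,&s\le0,\end{cases}\qquad
f_j(s)=\begin{cases}2^{-j}s,&s\ge0,\\2^js,&s\le0.\end{cases}
\]
Since $w$ is superadditive,
\begin{equation}\label{esub}
e(\alpha)\le2|\alpha|,\qquad e(\alpha\gamma)\le e(\alpha)+2^{-w(\alpha)}e(\gamma).
\end{equation}
The value $f_j(s)$ has the sign of $s$, increases with $s$, and does not increase with $j$. If $|\gamma|=|\alpha|$ and $j=n_1(\alpha)-n_1(\gamma)$, then
\begin{equation}\label{gap}
g_\gamma(x)\le g_\alpha(y)\iff f_j(x)\le y .
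\end{equation}

\begin{lemma}\label{shadow}
For every nondegenerate BMSC $W$ and every path $\alpha$,
\[
g_\alpha\big(R(W)-e(\alpha)\big)\le R(W^\alpha)\le g_\alpha\big(R(W)+e(\alpha)\big).
\]
In particular, if $|\alpha|\le r$, then
\begin{equation}\label{growth}
|R(W)|-2r\le|R(W^\alpha)|\le2^r\big(|R(W)|+2r\big).
\end{equation}
\end{lemma}
\pf Let $x=Z(W)$ and $s=R(x)$. We first show that $|R(W^b)-g_b(s)|\le2$ for $b=0,1$. For $b=1$ this follows from $R(x^2)=s+\log(2+2^s)$. For $b=0$, \eqref{step} gives
\[
R(W^0)\ge R(Z_0(x))=s-\log(2+2^{-s})\ge g_0(s)-2 .
\]
It also gives $Z(W^0)\ge v:=x\sqrt{2-x^2}\ge x$. Thus $R(W^0)\le s$. Moreover $R(W^0)\le2s+1$, since
\[
\frac{1-v}v=\frac{(1-x^2)^2}{v(1+v)}\le\frac{(1-x^2)^2}{x(1+x)}\le2\Big(\frac{1-x}x\Big)^2 .
\]
As $g_0(s)=\min(s,2s)$, the one-step bound is proved.

Now put $s_i=g_{\alpha[i]}^{-1}(R(W^{\alpha[i]}))$. We have $g_{\alpha[i]}=g_{\alpha_i}\circ g_{\alpha[i-1]}$, and $g_{\alpha[i]}^{-1}$ has Lipschitz constant $2^{-w(\alpha[i])}$. Hence $|s_i-s_{i-1}|\le2\cdot2^{-w(\alpha[i])}$. Summing over $i$ proves the first claim. For \eqref{growth}, use $e(\alpha)\le2r$ and $|s|\le|g_\alpha(s)|\le2^r|s|$. \qe

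\begin{lemma}\label{sign}
Suppose that $x\le-1$ or $y\ge1$. If $|x|\le2^J\max(1,|y|)$ and $|y|\le2^J\max(1,|x|)$, then $f_J(x)\le y$.
\end{lemma}
\pf If $x>0$, then $y\ge1$ and $2^{-J}x\le y$. If $y<0$, then $x\le-1$ and $2^Jx\le y$. Otherwise $f_J(x)\le0\le y$. \qe

From now on fix
\[
\ell=48,\qquad\xi=0^{12}1^{12},\qquad\bar\xi=1^{12}0^{12},\qquad\xi'=10^{12}1^{11}.
\]
Note that $1\xi=\xi'1$.

\begin{lemma}\label{block}
\begin{enumerate}
\item For every nondegenerate BMSC $V$, $R(V^{\bar\xi})\ge R(V^\xi)+12\ell$.
\item If $|\gamma|=|\alpha|$, $n_1(\gamma)\le n_1(\alpha)$ and $e(\gamma)+e(\alpha)\le12\ell$, then $\xi'\gamma\bec\bar\xi\alpha$ and $\xi\gamma\preceq_Z\bar\xi\alpha$.
\end{enumerate}
\end{lemma}
\pf Let $K=2^{12}$, $0<x<1$, and
\[
u=Z_{\xi'}(x)=\big(1-(1-x^2)^K\big)^{K/2},\qquad v=Z_{\bar\xi}(x)=1-(1-x^K)^K .
\]
Then $R(v)-R(u)=\log\frac uv+\log\frac{1-v}{1-u}$, and the two terms have the same sign.

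If $x^2\le1/2$, then $u\ge x^K(2-x^2)^{K/2}$ and $v\le Kx^K$, so $u/v\ge(3/2)^{K/2}/K$. If $x^2\ge1/2$, then $1-u\le K(1-x^2)^K$ and $1-v\ge(1-x^4)^K$, so $(1-v)/(1-u)\ge(3/2)^K/K$. In both cases
\begin{equation}\label{push}
R(v)-R(u)\ge K/4-12=1012>12\ell .
\end{equation}
For $x=Z(V)$, \eqref{sandwich} gives $Z(V^\xi)\ge u$ and $Z(V^{\bar\xi})\le v$. This proves item 1.

Under the hypotheses of item 2 we have $g_\gamma\le g_\alpha$. So whenever $R(U')\ge R(U)+12\ell$, Lemma \ref{shadow} gives
\[
R(U^\gamma)\le g_\gamma(R(U)+e(\gamma))\le g_\alpha(R(U')-e(\alpha))\le R(U'^{\alpha}).
\]
Apply this to the BECs with erasure probabilities $u$ and $v$, using \eqref{push}, and then to $V^\xi$ and $V^{\bar\xi}$. \qe

\section{Proof of Proposition \ref{list}}\label{aList}
For a mixture $V$ of a given number of BSCs, $Z(V^\alpha)$ is an explicit semialgebraic function of the weights and the crossover probabilities. The inequality $R(V^\rho)\ge R(V^\pi)+1$ says that one odds ratio is at least twice another. Membership in $\mathcal S_m$ is therefore a first-order sentence over the ordered field of reals, and such sentences are decidable \cite{tarski}.

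We prove validity by importance sampling. Let $(\pi,\rho)\in\mathcal S_m$ have length $r\ge1$, and put $L=2^r$ and $q=1000L^216^L$. Let $W$ be nondegenerate, let $z=Z(W)$, and let $P$ be the law of $\sqrt{1-D^2}$.

Fix $\alpha\in\{\pi,\rho\}$. The channel $W^\alpha$ is formed by a binary tree of combinations with $L$ leaves. Let $F(u_1,\dots,u_L)$ be the Bhattacharyya parameter at the root when the leaves are BSCs with Bhattacharyya parameters $u_i$. Then $Z(W^\alpha)=\int F\,dP^{\otimes L}$. Let $A(u_1,\dots,u_L)$ be the corresponding quantity for BEC leaves. Both $A$ and $1-A$ are sums of terms $\prod_{i\in S}u_i\prod_{i\notin S}(1-u_i)$ over families of erasure patterns $S$.

Induction on the tree with \eqref{step} gives
\[
A(u_1^2,\dots,u_L^2)\le F^2\le F\le A(u_1,\dots,u_L).
\]
Using $u^2\le u$ and $1-u^2\le2(1-u)$ term by term, we obtain $1-F\le2^L(1-A(u_1,\dots,u_L))$.

Define $p(u)$ by
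\[
\frac1{p(u)}=\frac u{2z}+\frac{1-u}{2(1-z)} .
\]
Then $dQ=dP/p$ is a probability measure, $up(u)\le2z$, and $(1-u)p(u)\le2(1-z)$. Put $K_1=F\prod_ip(u_i)$ and $K_2=(1-F)\prod_ip(u_i)$. Their means under $Q^{\otimes L}$ are $Z(W^\alpha)$ and $1-Z(W^\alpha)$. Estimating term by term again, and using \eqref{weight} and \eqref{sandwich},
\[
K_1\le2^LZ_\alpha(z)\le4^LZ(W^\alpha),\qquad K_2\le4^L(1-Z_\alpha(z))\le4^L(1-Z(W^\alpha)).
\]
Thus $|K_j/\E K_j-1|\le4^L$ for $j=1,2$.

Draw $X_1,\dots,X_q$ independently from $Q$. Let $\hat K_j$ be the average of $K_j(X_{i_1},\dots,X_{i_L})$ over all $q^L$ index tuples. In the expansion of $\E(\hat K_j/\E K_j-1)^2$, every term with $2L$ distinct indices vanishes. The other terms form a fraction at most $2L^2/q$, and each is at most $16^L$. The mean square is therefore at most $1/500$. By Markov's inequality, the relative error of $\hat K_j$ exceeds $1/10$ with probability at most $1/5$.

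There are four such averages, two for each path, so some sample makes all four relative errors at most $1/10$. Let $V$ be the mixture of the BSCs with Bhattacharyya parameters $X_i$ and weights proportional to $p(X_i)$. Then $(1-Z(V^\alpha))/Z(V^\alpha)=\hat K_2/\hat K_1$. So $V$ is nondegenerate, and
\[
|R(V^\alpha)-R(W^\alpha)|\le\log(11/9)<1/2\qquad(\alpha=\pi,\rho).
\]
Since $R(V^\rho)\ge R(V^\pi)+1$, we conclude that $R(W^\rho)>R(W^\pi)$. \qe

\section{Proofs of Theorem \ref{complete} and Corollary \ref{chains}}\label{aMain}
Consider tuples of $s$ paths of length $n$, where $s\in\{1,2\}$. Cut the positions into $\lfloor n/\ell\rfloor$ consecutive \emph{cells} of length $\ell$, followed by a shorter remainder.

A cell is \emph{mixed} if each of the $s$ paths has both symbols in it. Cell $i$ is \emph{regular} if, for every $t\ge1$ with $i+t-1\le\lfloor n/\ell\rfloor$, at least $t/2$ of the cells $i,\dots,i+t-1$ are mixed. A cell is \emph{special} if its content is one of the following two values:
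\[
\xi\xi\ \text{ or }\ \bar\xi\bar\xi\quad(s=1),\qquad\qquad
(\bar\xi\bar\xi,\xi\xi)\ \text{ or }\ (\xi\xi,\bar\xi\bar\xi)\quad(s=2).
\]

Let $\pi$ be the part of one of the paths that follows a regular cell $i$. A prefix of $\pi$ that ends in its $t$-th group of $\ell$ positions contains at least $\lceil t/2\rceil-1$ mixed cells. Together with \eqref{esub}, this gives
\begin{equation}\label{tame}
e(\pi)\le2\ell\sum_{t\ge1}2^{1-\lceil t/2\rceil}=8\ell,\qquad e(\xi\pi),\ e(\bar\xi\pi)\le\ell+1 .
\end{equation}
Taking $t=\lfloor n/\ell\rfloor-i+1$ in the definition of regularity also gives
\begin{equation}\label{room}
w(\pi)\ge t/2-1,\qquad|\pi|<t\ell\le2\ell(w(\pi)+1).
\end{equation}

Fix an integer $k$ with $0\le k\le n/\ell$. A cell is \emph{active} if it is among the first $k$ cells and is both regular and special. Switching an active cell to its other special value keeps it mixed, so the set of active cells does not change. These switches therefore partition the tuples into \emph{classes}. A tuple with $A$ active cells lies in a class of size $2^A$.

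\begin{lemma}\label{classes}
There are at most $3(1-4^{-\ell})^{k/2}\,2^{sn}$ classes.
\end{lemma}
\pf The number of classes is $2^{sn}\E2^{-A}$, where the tuple is uniform. Cells are independent, and each is unmixed with probability at most $2^{2-\ell}\le2^{-8}$.

Suppose that more than $k/2$ of the first $k$ cells are irregular. We use the usual greedy covering. Starting at the first uncovered irregular cell $i\le k$, take an interval in which more than half of the cells are unmixed, and repeat. This gives disjoint intervals covering all irregular cells up to $k$. Let $u$ be the larger of $k$ and the last endpoint. The intervals have total length at least $k/2+(u-k)\ge u/2$. So more than $u/4$ of the first $u$ cells are unmixed. This happens for some $u\ge k$ with probability at most $\sum_{u\ge k}2^u2^{-2u}=2^{1-k}$.

Otherwise at least $k/2$ of the first $k$ cells are regular. Condition on which cells are mixed. This determines the regular cells, which are all mixed, and leaves the cells independent. Each mixed cell is then special with probability at least $2\cdot4^{-\ell}$. So the conditional mean of $2^{-A}$ is at most $(1-4^{-\ell})^{k/2}$. Finally, $2^{1-k}\le2(1-4^{-\ell})^{k/2}$. \qe

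\textbf{Proof of Theorem \ref{complete}.}
The inclusions follow from the empty seed, Proposition \ref{list} and Theorem \ref{seed}. Put
\[
k=\Big\lfloor\frac m{20\ell^2}\Big\rfloor,\qquad c=\frac{-\log(1-4^{-\ell})}{40\ell^2},
\]
so that $3(1-4^{-\ell})^{k/2}\le4\cdot2^{-cm}$. By Lemma \ref{classes} with $s=2$, it suffices to show that each class contains at most one element of $\mathcal Z_n\setminus\mathcal D^1_{n,m}$.

Take two distinct elements of $\mathcal Z_n$ in one class. Let $i\le k$ be the first cell in which they differ, and put $r=i\ell$. In some order, they read
\begin{align}
\sigma\,\bar\xi\bar\xi\,\gamma'&\preceq_Z\tau\,\xi\xi\,\alpha',\label{first}\\
\sigma\,\xi\xi\,\gamma&\preceq_Z\tau\,\bar\xi\bar\xi\,\alpha,\label{second}
\end{align}
where $|\sigma|=|\tau|=r-\ell$. The four tails $\gamma,\gamma',\alpha,\alpha'$ satisfy \eqref{tame} and \eqref{room}. Switches preserve the number of ones, so
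\[
j:=n_1(\alpha)-n_1(\gamma)=n_1(\alpha')-n_1(\gamma').
\]
By \eqref{weight} and \eqref{first}, $j\ge-r$. We show that the pair in \eqref{second} belongs to $\mathcal D^1_{n,m}$.

\emph{Step 1: an inequality for the prefixes.}
For a nondegenerate BMSC $W$, put
\[
x=R(W^{\sigma\xi})+2\ell,\qquad y=R(W^{\tau\bar\xi})-2\ell .
\]
Item 1 of Lemma \ref{block} gives $R(W^{\sigma\bar\xi})\ge x+10\ell$ and $R(W^{\tau\xi})\le y-10\ell$. By Lemma \ref{shadow}, \eqref{tame} and \eqref{first},
\[
g_{\bar\xi\gamma'}(x+8\ell)\le R(W^{\sigma\bar\xi\bar\xi\gamma'})\le R(W^{\tau\xi\xi\alpha'})\le g_{\xi\alpha'}(y-8\ell).
\]
Thus $f_j(x+8\ell)\le y-8\ell$. In particular $f_j(x)\le y$. Since $f_j$ preserves signs, we also have $x\le-1$ or $y\ge1$.

Two uses of \eqref{growth}, with $r\ge\ell=48$, give
\[
|x|\le2\ell+2^r(|y|+2\ell+4r)\le2^r(|y|+8r)\le2^{2r}\max(1,|y|).
\]
The same holds with $x$ and $y$ exchanged. So Lemma \ref{sign} gives $f_{2r}(x)\le y$. With $j^*=\min(j,2r)$, which does not depend on $W$, we have shown that
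\begin{equation}\label{head}
f_{j^*}(x)\le y\ \text{ for all nondegenerate }W,\qquad a:=|j^*|\le2r .
\end{equation}

\emph{Step 2: the seed.}
Let $(\mu',\nu')=((010)^a,(011)^a)$ if $j^*\ge0$, and exchange the two paths otherwise. Then $n_1(\nu')-n_1(\mu')=j^*$, and $e(\mu'),e(\nu')\le12$ by \eqref{esub}. Put $\mu=\bar\xi\mu'$ and $\nu=\xi\nu'$, so that $e(\mu),e(\nu)\le\ell+1$. By Lemma \ref{shadow}, \eqref{gap} and \eqref{head},
\[
R(W^{\sigma\xi\mu})+1\le g_\mu(x)+1\le g_\nu(y)+1\le g_\nu(y+1)\le R(W^{\tau\bar\xi\nu})
\]
for every nondegenerate $W$. Both paths have length $r+3a\le7k\ell\le m$. Hence $(\sigma\xi\,\mu,\ \tau\bar\xi\,\nu)\in\mathcal S_m$.

\emph{Step 3: the two POs for BEC.}
Since $\lfloor n/\ell\rfloor\ge20k\ell$ and $1\le i\le k$, \eqref{room} gives $w:=w(\gamma)\ge8k\ell\ge\max(4a,384)$. The path $\mu'$ contains each symbol at most $2a$ times. So there is a path $\eta=(01)^p0^q$ or $\eta=(01)^p1^q$ such that $\mu'\eta$ has the same numbers of zeros and ones as $\gamma$, and $p\ge w-2a\ge w/2$. By \eqref{esub} and \eqref{room},
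\[
e(\eta)\le8+2q2^{-p}\le8+4\ell(w+1)2^{-w/2}\le9 .
\]
Consequently $e(\mu'1\eta)$ and $e(1\nu'\eta)$ are at most $23$, while $e(1\gamma)$ and $e(\alpha1)$ are at most $8\ell+2$. These four paths have the same length. Also $n_1(\nu'\eta)=n_1(\gamma)+j^*\le n_1(\alpha)$. Since $8\ell+25\le12\ell$, item 2 of Lemma \ref{block} applies twice:
\[
1(\xi\gamma)=\xi'\,1\gamma\bec\bar\xi\,\mu'1\eta=\mu1\eta,\qquad
1\nu\eta=\xi'\,1\nu'\eta\bec(\bar\xi\alpha)1 .
\]
This is \eqref{rule} with $b=1$, for the prefixes $\sigma\xi,\tau\bar\xi$ and the tails $\xi\gamma,\bar\xi\alpha$. So the pair in \eqref{second} lies in $\mathcal D^1_{n,m}$. \qe

\textbf{Proof of Corollary \ref{chains}.}
Take $s=1$ and $k=\lfloor n/\ell\rfloor$. Lemma \ref{classes} gives at most $4N^{1-c}$ classes. Two distinct paths in a class can be written as $\sigma\xi\xi\gamma$ and $\sigma\bar\xi\bar\xi\alpha$, where $n_1(\gamma)=n_1(\alpha)$ and both tails satisfy \eqref{tame}. Item 2 of Lemma \ref{block} gives $\xi\xi\gamma\preceq_Z\bar\xi\bar\xi\alpha$, which we apply to the channel $W^\sigma$. So each class, in lexicographic order, is a chain of $\preceq_Z$. As in \cite{mondelli}, a binary search locates the threshold in each chain with at most $n+1$ evaluations. \qe

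\section{Proof of Theorem \ref{completeP}}\label{aP}
Call a set of pairs \emph{$r$-shifted} if it is closed under two moves inside the last $r$ positions: replacing an adjacent $10$ by $01$ in the first path, and replacing an adjacent $01$ by $10$ in the second. The next lemma uses the standard bound on the sum of the degree-one Fourier coefficients of a bounded function \cite{odonnell}.

\begin{lemma}\label{shift}
Let $\mathcal A,\mathcal A'$ be $r$-shifted sets of pairs of length $n$, where $1\le r\le n$. If $(\gamma1,\alpha0)\in\mathcal A$ always implies $(\gamma0,\alpha1)\in\mathcal A'$, then $d(\mathcal A)\le d(\mathcal A')+2/\sqrt r$.
\end{lemma}
\pf Suppose that $F:\{0,1\}^r\to[0,1]$ does not decrease when an adjacent $01$ becomes $10$. For uniform $X$, put $c_i=\E[F(X)(2X_i-1)]$. Then $c_i-c_{i+1}=2\E[F(X)(X_i-X_{i+1})]\ge0$. Therefore
\[
rc_r\le\sum_ic_i=\E\Big[\big(F(X)-\tfrac12\big)\sum_i(2X_i-1)\Big]\le\frac{\sqrt r}2 .
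\]
The means of $F$ given $X_r=0$ and $X_r=1$ are $\E F-c_r$ and $\E F+c_r$.

Apply this to the last $r$ bits of the second path, and then to the complemented last $r$ bits of the first path, averaging over the other bits. For independent uniform $\gamma,\alpha$ of length $n-1$, we get
\[
d(\mathcal A)-\frac1{\sqrt r}\le\Pr[(\gamma1,\alpha0)\in\mathcal A]\le\Pr[(\gamma0,\alpha1)\in\mathcal A']\le d(\mathcal A')+\frac1{\sqrt r}.
\]
\qe

The inclusion in Theorem \ref{completeP} follows from Theorem \ref{seed} and Proposition \ref{list}. Let $\mathcal A_n$ be the set of pairs $(\gamma,\alpha)$ of length $n$ with $T(W^\alpha)\le Z(W^\gamma)$ for every BMSC $W$. By \eqref{par}, it contains $\mathcal Z_n\cup\mathcal P_n\cup\mathcal I_n$.

By Proposition \ref{classical}, $\mathcal A_n$ and $\mathcal Z_n$ are $n$-shifted. If $(\gamma1,\alpha0)\in\mathcal A_n$, then
\[
Z(W^{\alpha1})\le Z_0(T(W^\alpha))=T(W^{\alpha0})\le Z(W^{\gamma1})\le Z(W^{\gamma0}),
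\]
so $(\gamma0,\alpha1)\in\mathcal Z_n$. Lemma \ref{shift} gives $d(\mathcal A_n)\le d(\mathcal Z_n)+2/\sqrt n$.

The sets $\mathcal D^1_{n,m}$ and $\mathcal D^0_{n,m}$ are $(n-m)$-shifted, because these moves affect only the tails and preserve \eqref{rule}. If the tails $\gamma1$ and $\alpha0$ satisfy \eqref{rule} with $b=1$, then
\[
1\gamma0\bec1\gamma1\bec\mu1\eta,\qquad1\nu\eta\bec\alpha01\bec\alpha10 .
\]
So the tails $\gamma0$ and $\alpha1$ satisfy \eqref{rule} with $b=0$. Lemma \ref{shift} gives $d(\mathcal D^1_{n,m})\le d(\mathcal D^0_{n,m})+2/\sqrt{n-m}$.

Combining both bounds with Theorem \ref{complete},
\[
d(\mathcal A_n\setminus\mathcal D^0_{n,m})\le\frac2{\sqrt n}+4\cdot2^{-cm}+\frac2{\sqrt{n-m}}\le4\cdot2^{-cm}+\frac5{\sqrt n}.
\]
The last assertion of the theorem follows with $m=\lfloor n/2\rfloor$. \qe

\section{Proof of Proposition \ref{extreme}}\label{aBSC}
For $0\le r<1$, put $G_W(r)=\E\frac{1-D^2}{1-rD^2}$. The definition of $\circledast$ gives
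\begin{equation}\label{mvar}
M(U\circledast V)=\E\frac{(1-D_U^2)(1-D_V^2)}{1-D_U^2D_V^2}=\E\big[(1-D_V^2)G_U(D_V^2)\big],
\end{equation}
where terms with $D_V=1$ are read as zero. So $M(W^1)\ge M(W)^2$. Together with $M(W^0)=Z_0(M(W))$, this proves $M(W^\gamma)\ge Z_\gamma(t)$.

Write $U\sqsubseteq U'$ if $G_U\ge G_{U'}$ on $[0,1)$. The function $u\mapsto(1-u)/(1-ru)$ is concave, so $B_t\sqsubseteq W$. We claim that combining with a fixed channel $V$ preserves $\sqsubseteq$. For $\boxplus$, take $u=D_U^2$ and $v=D_V^2$ in the identity
\[
\frac{1-uv}{1-ruv}=\frac{1-v}{1-rv}+\frac{v(1-r)}{1-rv}\cdot\frac{1-u}{1-(rv)u}.
\]
For $\circledast$, \eqref{mvar} and associativity give
\[
(1-r)G_{U\circledast V}(r)=M\big(U\circledast(V\circledast B_{1-r})\big).
\]
By \eqref{mvar} again, the right side is an integral of $G_U$ against a nonnegative measure that does not depend on $U$. This proves the claim.

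Replacing one argument at a time, we get $B_t^\tau\sqsubseteq W^\tau$ for all $\tau$. Finally,
\[
Z(W)=\int_0^1\frac{G_W(r)\,dr}{\pi\sqrt{r(1-r)}},\qquad\text{because}\qquad\int_0^1\frac{dr}{\pi\sqrt{r(1-r)}\,(1-ru)}=\frac1{\sqrt{1-u}}\quad(0\le u<1).
\]
Hence $Z(W^\tau)\le Z(B_t^\tau)$. \qe

\section{Proof of Theorem \ref{density}}\label{aDens}
Let $\gamma,\alpha$ be independent uniform infinite paths. By the polarization theorem \cite{arikan}, for a BEC or BSC $W$, the sequence $Z(W^{\alpha[n]})$ almost surely tends to $0$ or $1$, and the limit is $0$ with probability $I(W)$. Apply this for rational $t$ and use monotonicity in $t$. Almost surely there is a threshold $t_E(\alpha)$ such that $Z_{\alpha[n]}(t)$ tends to $0$ for $t<t_E(\alpha)$ and to $1$ for $t>t_E(\alpha)$. Likewise $Z(B_t^{\alpha[n]})$ has a threshold $t_B(\alpha)$. Their laws are given by
\[
\Pr[t_E>t]=1-t,\qquad\Pr[t_B>t]=I(B_t)=\frac1{\ln2}\sum_{k\ge1}\frac{(1-t)^k}{2k(2k-1)} .
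\]
For the BEC such thresholds were studied in \cite{hassani,ordentlich}.

Put $j_n=n_1(\alpha[n])-n_1(\gamma[n])$. For every event $A$ and every fixed integer $L$,
\begin{equation}\label{mix}
\Pr[A\cap\{j_n\ge L\}]\to\tfrac12\Pr[A].
\end{equation}
If $A$ depends on finitely many bits, this follows from the central limit theorem. The general case follows by approximation.

\emph{Upper bounds.}
By \eqref{weight}, membership of $(\gamma[n],\alpha[n])$ in $\mathcal Y_n$ or $\mathcal Z_n$ requires $j_n\ge0$. If $t_E(\gamma)>t_E(\alpha)^2$, choose $x>t_E(\alpha)$ with $x^2<t_E(\gamma)$. Then $Z_{1\gamma[n]}(x)\to0$ and $Z_{\alpha[n]1}(x)\to1$, so the pair is eventually outside $\mathcal Y_n$. In the same way, it is eventually outside $\mathcal Z_n$ if $t_E(\gamma)>t_E(\alpha)$. By \eqref{mix},
\[
\limsup2d(\mathcal Y_n)\le\Pr[t_E(\gamma)\le t_E(\alpha)^2]=\tfrac13,\qquad
\limsup2d(\mathcal Z_n)\le\Pr[t_E(\gamma)\le t_E(\alpha)]=\tfrac12 .
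\]

\emph{Lower bound.}
Extend $e$ to infinite paths by the same sum. Let $e_k$ be the sum of its values on the two tails after position $k$. Since $\E2^{-w(\alpha[i])}\le2(3/4)^i$, we have $\E e_k\le24$. By Fatou's lemma, $\liminf e_k<\infty$ almost surely.

On the event $A=\{t_E(\gamma)<t_B(\alpha)\}$, choose a rational $t_0$ strictly between the two thresholds. Then $R(Z_{\gamma[k]}(t_0))\to-\infty$ and $R(B_{t_0}^{\alpha[k]})\to+\infty$. So almost surely on $A$ there is a $k$ for which
\[
x(t):=R(Z_{\gamma[k]}(t))+e_k\le-1\quad(t_0\le t<1),\qquad
y(t):=R(B_t^{\alpha[k]})-e_k\ge1\quad(0<t\le t_0).
\]
Use \eqref{growth} and the identity $R(t)=R(B_t^1)$. They show that $1+|x(t)|$ and $1+|y(t)|$ are both within constant factors of $1+|R(B_t)|$, with constants independent of $t$. Lemma \ref{sign} then gives an integer $J\ge0$ with $f_J(x(t))\le y(t)$ for all $t\in(0,1)$.

Suppose that $n\ge k$ and $j_n\ge J+k$. In positions $k+1,\dots,n$, the path $\alpha$ then has at least $J$ more ones than $\gamma$. Apply Lemma \ref{shadow} to these segments, on the BECs with erasure probabilities $Z(B_t^{\alpha[k]})$ and $Z_{\gamma[k]}(t)$. With \eqref{gap}, it shows that $(\gamma[n],\alpha[n])$ passes the first test of Theorem \ref{test} with $\tau=\alpha[k]$. The endpoints $t=0,1$ are trivial.

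Let $A_L\subseteq A$ be the event that such $k$ and $J$ exist with $k+J\le L$. These events increase to $A$, up to a null set. Applying \eqref{mix} to $A_L$ and letting $L\to\infty$ gives
\[
\liminf2d(\mathcal B_n)\ge\Pr[A]=\int_0^1I(B_t)\,dt=\frac1{\ln2}\sum_{k\ge1}\frac1{2k(2k-1)(k+1)}=\frac23-\frac1{6\ln2}.
\]
The last step uses
$\frac1{2k(2k-1)(k+1)}=\frac23\big(\frac1{2k-1}-\frac1{2k}\big)-\frac13\big(\frac1{2k}-\frac1{2k+2}\big)$.

\emph{Reversed pairs.}
Repeat both arguments on the event $\{\gamma_1=1,\ \alpha_1=0\}$, which has probability $1/4$. Given this event, $t_E(\gamma)$ has density $2t$, $t_E(\alpha)$ has density $2(1-t)$, and $\Pr[t_B(\alpha)>t]=I(B_t^0)\ge(1-t)^2/(2\ln2)$. Hence
\begin{align*}
\limsup2d(\mathcal Y_n\cap\mathcal R_n)&\le\frac14\int_0^12(1-t)t^4\,dt=\frac14\cdot\frac1{15},\\
\liminf2d(\mathcal B_n\cap\mathcal R_n)&\ge\frac14\int_0^1\frac{t(1-t)^2}{\ln2}\,dt=\frac14\cdot\frac1{12\ln2}.
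\end{align*}
Subtracting gives the last claim. \qe

\end{document}
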